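\documentclass[preprint,10pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bZ}{\bm{Z}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bD}{\bm{D}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of Asymptotic Normality in the Continuous Threshold Expectile Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the continuous threshold expectile model, a conditional expectile changes slope at an unknown value of a covariate. The main theorem of Zhang and Li states that the estimators of this threshold and of the regression coefficients are jointly asymptotically normal at the root-$n$ rate. We prove it from the law of large numbers and the ordinary central limit theorem. The error caused by the kink is bounded, for all thresholds at once, by a single weighted integral whose mean tends to zero. No maximal inequality, entropy bound, smoothing or preliminary rate of convergence is needed. The proof also dispenses with the fourth moments implicit in the original argument, and it extends to finite grids and to misspecified models.
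\end{abstract}

\begin{keyword}
Expectile regression \sep Threshold \sep Asymptotic normality \sep Elementary proof
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{s:intro}

Expectile regression \citep{aigner1976,newey1987} describes the distribution of a response by a least squares fit that weights positive and negative residuals differently. When the expectile is linear in the parameters, the objective function is convex, and asymptotic normality has short proofs \citep[see, e.g.,][]{hjort1993}.

Convexity is lost when the regression line bends at an unknown threshold, and so is differentiability. Such models have been studied for the mean \citep{hinkley1969,feder1975,chan1998,hansen2017}, for quantiles \citep{li2011}, and for expectiles \citep{zhang2016}. The estimators remain asymptotically normal, but the proofs are harder, because the sample criterion has a corner at every observed value of the threshold variable.

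There are two established ways to handle the corners. \citet{feder1975}, following \citet{sylwester1965}, obtains a preliminary rate, deletes the observations near the true threshold, solves the resulting smooth problem, and shows that the deletion was harmless; see also \citet{launay2012}. The other way is empirical process theory. \citet{zhang2016} invoke Theorem~5.23 of \citet{vaart1998}, which rests on a rate theorem proved by peeling and a maximal inequality proved by chaining. \citet{hahn2025} also draw on empirical process results for broken planes. The argument closest to ours is the short one of \citet{nakajima2025} for segmented generalized linear models, which builds on \citet{kim2008}. They expand the criterion and complete a square, as we do, but they bound the remainder by the bracketing maximal inequality \citep[Lemma~19.34]{vaart1998}.

We prove the theorem of \citet[Theorem~2.2]{zhang2016} with none of these tools. Their place is taken by the inequality
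\begin{equation}\label{key}
 \left|\int_0^v S(s)\,ds\right|\le (1+v^2)\int_{-\infty}^{\infty}\frac{|S(s)|}{1+s^2}\,ds ,
\end{equation}
which holds because $s^2\le v^2$ between $0$ and $v$. The error due to the kink has the form of the left side, with $v$ the rescaled error in the threshold. The integral on the right does not involve $v$, and a variance computed at each fixed $s$ shows that its mean tends to zero. The factor $1+v^2$ is then absorbed by the curvature of the criterion.

Our contribution is this use of \eqref{key}, which we have not found in earlier work on threshold models. The other ingredients are familiar. Inequality \eqref{key} itself is an elementary bound of Sobolev type. Writing a kink as an integral of indicators is the device behind the identity of \citet{knight1998}. The consistency proof follows \citet{jennrich1969}. The final comparison with the vertex of a quadratic appears in \citet{pollard1985} and \citet{vaart1998}, and remainders of the size that we allow are used by \citet{andrews1999}.

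Section~\ref{s:method} sets out the model, the estimator and the results. Section~\ref{s:conclude} discusses the reach of the method. The Appendix contains the conditions and all proofs.

\section{Methodology}
\label{s:method}

\subsection{Model}

The data $(Y_i,X_i,\bZ_i)$, $1\le i\le n$, are independent copies of $(Y,X,\bZ)$, where $Y$ and $X$ are scalar and $\bZ\in\mathbb{R}^p$. Fix $\tau\in(0,1)$, and put
\[
 \omega_\tau(y)=|\tau-I(y\le0)|,\qquad \rho_\tau(y)=\omega_\tau(y)y^2 .
\]
For $\bxi=(\beta_0,\beta_1,\beta_2,\bgamma^\top)^\top$ and $\btheta=(\bxi^\top,t)^\top$, let
\[
 \bV(t)=\bigl(1,X,(X-t)_+,\bZ^\top\bigr)^\top,\qquad g_{\btheta}=\bxi^\top\bV(t).
\]
The model states that the conditional $\tau$-expectile of $Y$ is $g_{\btheta_0}$ for some $\btheta_0=(\bxi_0^\top,t_0)^\top$. Write $\beta_{2,0}$ for the true value of $\beta_2$, and set
\[
 e=Y-g_{\btheta_0},\qquad w=\omega_\tau(e),\qquad \psi=we .
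\]
By the first order condition for an expectile, the model is equivalent to
\begin{equation}\label{model}
 \E(\psi\mid X,\bZ)=0 .
\end{equation}

\subsection{Estimation procedure}

Let $\Pn f$ be the sample average of $f$, and let $\Gn f=\sqrt n(\Pn f-\E f)$. With $m_{\btheta}=\rho_\tau(Y-g_{\btheta})$, the sample and population criteria are
\[
 M_n(\btheta)=\Pn m_{\btheta},\qquad M(\btheta)=\E m_{\btheta}.
\]
The estimator $\widehat{\btheta}$ is any measurable minimizer of $M_n$ over the parameter set $\Theta\subset\mathbb{R}^{p+4}$. It can be found by minimizing first over $\bxi$ and then over $t$. In practice the second step is restricted to a grid, a case treated in Corollary~\ref{cor}.

\subsection{Asymptotic properties}

Conditions (C1)--(C4) are listed in the Appendix. We check there that they follow from the conditions of \citet{zhang2016} and two requirements tacit in their statement: $\btheta_0$ is an interior point, and the score has finite variance.

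\begin{theorem}\label{thm1}
If (C1) and (C2) hold, then $\widehat{\btheta}\to\btheta_0$ almost surely.
\end{theorem}

To state the limit law, define
\[
 \bD=\begin{bmatrix}\bV(t_0)\\ -\beta_{2,0}I(X>t_0)\end{bmatrix},\qquad
 H=2\E(w\bD\bD^\top),\qquad
 \Sigma=4\E(\psi^2\bD\bD^\top).
\]
The matrix $H$ is the Hessian $H(\btheta_0)$ of \citet{zhang2016}, since the terms of their formula that are linear in the residual vanish by \eqref{model}. The matrix $\Sigma$ is the covariance of the score $-2\psi\bD$. Their displayed score has $\E(\psi\mid X)$, which is zero, in place of $\psi$ in its last coordinate. We treat this as a misprint, because their appendix and their variance estimator both use $\psi$.

\begin{theorem}\label{thm2}
If model \eqref{model} and (C1)--(C4) hold, then
\[
 \sqrt n(\widehat{\btheta}-\btheta_0)
 =2H^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi_i\bD_i+o_P(1)
 \ \xrightarrow{\ d\ }\ N\bigl(\bm 0,\,H^{-1}\Sigma H^{-1}\bigr).
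\]
\end{theorem}

The original argument needs more moments than this. Theorem~5.23 of \citet{vaart1998} asks for a square integrable Lipschitz constant of $\btheta\mapsto m_{\btheta}$ near $\btheta_0$. When the last coordinate of $\bh$ is zero, strong convexity of $\rho_\tau$ gives
\[
 m_{\btheta_0+\bh}+m_{\btheta_0-\bh}-2m_{\btheta_0}\ge2\min(\tau,1-\tau)(\bh^\top\bD)^2 ,
\]
so such a constant exists only if $X$ and $\bZ$ have finite fourth moments. By contrast, second moments already make $\Sigma$ finite whenever $\E(e^2\mid X,\bZ)$ is bounded.

Two extensions follow from the same proof.

\begin{corollary}\label{cor}
The conclusions of Theorems~\ref{thm1} and~\ref{thm2} persist under either of the following changes.
\begin{enumerate}
\item[(i)] The threshold is restricted to a finite nonrandom grid that covers a fixed neighborhood of $t_0$ with mesh $o(n^{-1/2})$.
\item[(ii)] Model \eqref{model} is dropped and $\btheta_0$ is defined by (C1). It is assumed instead that $\beta_{2,0}\ne0$ and that $\kappa(t)=\E\{\psi I(X>t)\}$ is differentiable at $t_0$. In (C4) and in the conclusion, $H$ is replaced by
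\[
 H^*=H+2\beta_{2,0}\,\kappa'(t_0)\,\mathrm{diag}(0,\dots,0,1).
\]
\end{enumerate}
\end{corollary}

If $X$ has density $f_X$ and $\E(\psi\mid X=t)f_X(t)$ is continuous at $t_0$, then the value of this product at $t_0$ is $-\kappa'(t_0)$. Part (ii) thus recovers the density term in the Hessian formula of \citet{zhang2016}.

\section{Concluding Remarks}
\label{s:conclude}

The proof turns on one feature of a continuous threshold: moving it changes the regression function by an integral of indicators. The mean of an integral can be bounded one point at a time, so no supremum of a centered indicator process has to be estimated. Independence is used only in the law of large numbers, the central limit theorem and the formula for the variance of a sum.

The method has limits. Inequality \eqref{key} is one-dimensional, so it does not directly treat a kink along an unknown hyperplane. Lemma~\ref{lemQ} needs a loss with a Lipschitz derivative, which excludes quantile regression. The CUSUM test of \citet{zhang2016} concerns the separate problem of detecting a threshold, and we have not revisited it.

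\begin{appendices}
\section{}

\noindent\underline{Regularity Conditions}.
\begin{description}
\item[(C1)] $\Theta$ is compact, and $\btheta_0$ is the only minimizer of $M$ on $\Theta$.
\item[(C2)] $\E(Y^2+X^2+\|\bZ\|^2)<\infty$.
\item[(C3)] $P(X=t_0)=0$. Also $P(e=0)=0$, unless $\tau=1/2$.
\item[(C4)] $\btheta_0$ is interior to $\Theta$, $\Sigma$ is finite, and $H$ is nonsingular.
\end{description}

These compare with (A1)--(A5) of \citet{zhang2016} as follows. Compactness is their (A2), and uniqueness of $t_0$ is their identifiability condition (A1). Their (A5) says that the Hessian of $M$ at $\btheta_0$ is nonsingular. This makes $M(\cdot,t_0)$ strictly convex, so $\bxi_0$ is unique too. Condition (C2) is their (A4), and the first half of (C3) is weaker than their density condition (A3). The second half follows from the existence of the Hessian in (A5), since the one-sided second derivatives of $M$ in $\beta_0$ differ by $2|1-2\tau|P(e=0)$. Without it even a sample expectile has a non-normal limit \citep{holzmann2016}. The two tacit requirements in (C4) cannot be omitted. The conclusion is undefined unless $\Sigma$ is finite, and at a boundary point of a box the estimation error is confined to a half-space.

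Throughout, $\bh=\btheta-\btheta_0$, and $o_P(c_n)$ means $c_n\cdot o_P(1)$. Expectations of functions of $\btheta$ are taken before a random value of $\btheta$ is inserted. Since $\Theta$ is bounded and $(X-t)_+$ is $1$-Lipschitz in $t$, there is a constant $C$ such that $L=C(1+|X|+\|\bZ\|)$ satisfies
\begin{equation}\label{lip}
 |g_{\btheta}-g_{\btheta'}|\le L\|\btheta-\btheta'\|\ \text{ on }\Theta,\qquad
 \|\bD\|\le L,\qquad \E L^2<\infty .
\end{equation}

\medskip\noindent
\textit{\underline{Proof of Theorem \ref{thm1}}}.
By \eqref{lip} and $|\rho_\tau'(y)|\le2|y|$, the map $\btheta\mapsto m_{\btheta}$ is Lipschitz on $\Theta$ with the integrable constant $\Lambda=2L(|e|+L\operatorname{diam}\Theta)$. For a finite $\varepsilon$-net $N\subset\Theta$, the strong law gives
\[
 \sup_\Theta|M_n-M|\le\max_N|M_n-M|+\varepsilon(\Pn\Lambda+\E\Lambda)
 \longrightarrow2\varepsilon\E\Lambda\quad\text{a.s.}
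\]
As $\varepsilon$ is arbitrary, $M(\widehat{\btheta})-M(\btheta_0)\le2\sup_\Theta|M_n-M|\to0$ almost surely. Since $M$ is continuous, (C1) shows that $\btheta_0$ is the only limit point of $\widehat{\btheta}$ in the compact set $\Theta$. \qed

\medskip
For Theorem~\ref{thm2}, put $\Delta_{\btheta}=g_{\btheta}-g_{\btheta_0}$, and define $Q_{\btheta}$ by
\begin{equation}\label{split}
 m_{\btheta}-m_{\btheta_0}=\rho_\tau(e-\Delta_{\btheta})-\rho_\tau(e)=-2\psi\Delta_{\btheta}+Q_{\btheta}.
\end{equation}
We have $\Delta_{\btheta}=(\bxi-\bxi_0)^\top\bV(t_0)-\beta_2\int_{t_0}^tI(X>r)\,dr$, and hence
\begin{equation}\label{delta}
\begin{split}
 \Delta_{\btheta}=\bh^\top\bD&-(\beta_2-\beta_{2,0})(t-t_0)I(X>t_0)\\
 &-\beta_2\int_{t_0}^t\{I(X>r)-I(X>t_0)\}\,dr .
\end{split}
\end{equation}
Each term on the right of \eqref{split} is treated by one lemma. In both, (C1)--(C4) are assumed, $\btheta_n$ is any random sequence converging to $\btheta_0$ in probability, and $\bu_n=\sqrt n(\btheta_n-\btheta_0)$. We do not assume that $\bu_n$ is bounded in probability.

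\begin{lemma}\label{lemL}
$\sqrt n\,\Gn(\psi\Delta_{\btheta_n})=\bu_n^\top\Gn(\psi\bD)+o_P(1+\|\bu_n\|^2)$.
\end{lemma}

\noindent
\textit{\underline{Proof of Lemma \ref{lemL}}}.
Let
\[
 S_n(s)=\Gn\bigl[\psi\{I(X>t_0+s/\sqrt n)-I(X>t_0)\}\bigr],\qquad
 K_n=\int_{-\infty}^{\infty}\frac{|S_n(s)|}{1+s^2}\,ds .
\]
For fixed $s$, $S_n(s)$ is a normalized sum of independent centered terms, so
\[
 (\E|S_n(s)|)^2\le\E S_n(s)^2\le\E\{\psi^2I(|X-t_0|\le|s|/\sqrt n)\}.
\]
The right side is at most $\E\psi^2<\infty$, and it tends to zero because $P(X=t_0)=0$. Since $(1+s^2)^{-1}$ is integrable, Fubini's theorem and dominated convergence give $\E K_n\to0$.

Now multiply \eqref{delta} by $\psi$, apply $\sqrt n\,\Gn$, and substitute $r=t_0+s/\sqrt n$. With $\bu=\sqrt n\,\bh$ and $v=\sqrt n(t-t_0)$, the last term becomes $-\beta_2\int_0^vS_n(s)\,ds$. By \eqref{key}, for all $\btheta$ simultaneously,
\[
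\begin{split}
 &\bigl|\sqrt n\,\Gn(\psi\Delta_{\btheta})-\bu^\top\Gn(\psi\bD)\bigr|\\
 &\qquad\le|\beta_2-\beta_{2,0}|\,\bigl|\Gn\{\psi I(X>t_0)\}\bigr|\,|v|+|\beta_2|K_n(1+v^2).
\end{split}
\]
The variable $\Gn\{\psi I(X>t_0)\}$ has mean zero and variance at most $\E\psi^2$. At $\btheta=\btheta_n$, the coefficients of $|v|$ and $1+v^2$ are therefore both $o_P(1)$. Finally, $|v|\le1+v^2\le1+\|\bu\|^2$. \qed

\begin{lemma}\label{lemQ}
$n\Pn Q_{\btheta_n}=\frac12\bu_n^\top H\bu_n+o_P(\|\bu_n\|^2)$.
\end{lemma}

\noindent
\textit{\underline{Proof of Lemma \ref{lemQ}}}.
For $\delta$ so small that the ball of radius $\delta$ about $\btheta_0$ lies in $\Theta$, let
\[
 F_\delta=\sup_{0<\|\bh\|\le\delta}\frac{|Q_{\btheta_0+\bh}-w(\bh^\top\bD)^2|}{\|\bh\|^2},
\]
which is measurable by continuity in $\bh$. The derivative $\rho_\tau'$ is increasing and $2$-Lipschitz, and $\rho_\tau'(e)=2\psi$. Thus $0\le Q_{\btheta}\le\Delta_{\btheta}^2$, and $F_\delta\le L^2$ by \eqref{lip}.

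By (C3), with probability one $X\ne t_0$ and $\rho_\tau(y)=wy^2$ for all $y$ near $e$. For such an observation and all small $\bh$, we have $Q_{\btheta}=w\Delta_{\btheta}^2$, and the integral in \eqref{delta} vanishes, so that $\Delta_{\btheta}=\bh^\top\bD+O(\|\bh\|^2)$. Hence $F_\delta\to0$ almost surely as $\delta\to0$, and $\E F_\delta\to0$ by dominated convergence.

On the event $\|\btheta_n-\btheta_0\|\le\delta$, whose probability tends to one,
\[
 \bigl|n\Pn Q_{\btheta_n}-\tfrac12\bu_n^\top H\bu_n\bigr|
 \le\|\bu_n\|^2\Bigl\{\Pn F_\delta+\bigl\|\Pn(w\bD\bD^\top)-\tfrac12H\bigr\|\Bigr\}.
\]
By the law of large numbers the expression in braces converges to $\E F_\delta$, which can be made arbitrarily small. \qed

\medskip\noindent
\textit{\underline{Proof of Theorem \ref{thm2}}}.
Model \eqref{model} gives $\E(\psi\bD)=\bm0$ and $\E(\psi\Delta_{\btheta})=0$ for every $\btheta$. Put $\ba_n=2H^{-1}\Gn(\psi\bD)$. By the central limit theorem, $\ba_n$ converges in distribution to $N(\bm0,H^{-1}\Sigma H^{-1})$. By \eqref{split} and the two lemmas,
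\begin{equation}\label{quad}
\begin{split}
 n\{M_n(\btheta_n)-M_n(\btheta_0)\}
 ={}&\tfrac12(\bu_n-\ba_n)^\top H(\bu_n-\ba_n)-\tfrac12\ba_n^\top H\ba_n\\
 &+o_P(1+\|\bu_n\|^2).
\end{split}
\end{equation}
This applies to $\widehat{\btheta}$, by Theorem~\ref{thm1}, and also to $\btheta_0+\ba_n/\sqrt n$. With probability tending to one the latter point lies in $\Theta$, and then its criterion value is at least $M_n(\widehat{\btheta})$.

Let $d_n=\|\sqrt n(\widehat{\btheta}-\btheta_0)-\ba_n\|$. The matrix $H$ is positive semidefinite and nonsingular, so its least eigenvalue $\lambda$ is positive. Subtracting the two instances of \eqref{quad} and using $\ba_n=O_P(1)$, we obtain
\[
 \tfrac12\lambda d_n^2\le\varepsilon_n(1+d_n^2),\qquad 0\le\varepsilon_n=o_P(1).
\]
Whenever $\varepsilon_n\le\lambda/4$, this gives $d_n^2\le4\varepsilon_n/\lambda$. Therefore $d_n=o_P(1)$. \qed

\medskip\noindent
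\textit{\underline{Proof of Corollary \ref{cor}}}.
(i) The proofs compare $\widehat{\btheta}$ with only two points, $\btheta_0$ and $\btheta_0+\ba_n/\sqrt n$. Round the last coordinate of each to the grid. At the first point, $M$ changes by $o(1)$. At the second, $\bu_n=\ba_n+o_P(1)$, so the right side of \eqref{quad} is still $-\frac12\ba_n^\top H\ba_n+o_P(1)$. Both comparisons therefore give the same conclusions.

(ii) Theorem~\ref{thm1} and the two lemmas do not use \eqref{model}. From $\E F_\delta\to0$ we get $\E Q_{\btheta}=\frac12\bh^\top H\bh+o(\|\bh\|^2)$, and from \eqref{delta},
\[
\begin{split}
 \E(\psi\Delta_{\btheta})=\bh^\top\E(\psi\bD)&-(\beta_2-\beta_{2,0})(t-t_0)\kappa(t_0)\\
 &-\tfrac12\beta_{2,0}\kappa'(t_0)(t-t_0)^2+o(\|\bh\|^2).
\end{split}
\]
By \eqref{split}, $M$ has gradient $-2\E(\psi\bD)$ at its interior minimizer $\btheta_0$. So $\E(\psi\bD)=\bm0$, and the last coordinate gives $\kappa(t_0)=0$. Consequently
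\[
 -2\E(\psi\Delta_{\btheta})=\tfrac12\bh^\top(H^*-H)\bh+o(\|\bh\|^2).
\]
Combined with the two lemmas, this yields \eqref{quad} with $H^*$ in place of $H$, including in the definition of $\ba_n$. It also yields $0\le M(\btheta)-M(\btheta_0)=\frac12\bh^\top H^*\bh+o(\|\bh\|^2)$, so the nonsingular matrix $H^*$ is positive definite. The rest of the proof of Theorem~\ref{thm2} applies unchanged. \qed

\end{appendices}

\end{document}
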